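\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The expected signature does not determine\\ geometric Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signature is a standard feature map for time series. Its use rests on two
properties: linear functions of the signature should approximate any function
of the path, and the expected signature should identify the law of the path.
Both are known under growth conditions, but these exclude geometric Brownian
motion, the basic model of a price series. This note shows that both
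properties fail for that model, on every time interval. No nonconstant bounded
function of the path can be approximated, even in $L^1$, and the expected
signature does not determine the probability of any nontrivial event. This
answers a question of Filipovi\'c and Larsson (2016), who asked whether another
process can have all the mixed moments of geometric Brownian motion. The two
properties also fail for a class of stochastic volatility models and ReLU
neural SDEs. For powers of the terminal price, the least squares error of
signature regression is computed exactly, as the explosion probability of a
birth process.
\end{abstract}

\section{Introduction}

The signature of a path $X$ is the collection of iterated integrals of
$(t,X_t)$. It is used for regression on time series \cite{LLN13}, for kernels
and two-sample tests \cite{KO19,CO22}, and for learning the prices of
derivatives \cite{LNP20}. Chevyrev and Lyons \cite[Proposition 6.1]{CL16}
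showed that an expected signature with infinite radius of convergence
determines the law of the signature, and Zhao \cite[Corollary 19.2]{Zhao26}
weakens this to a positive radius. Hager and Pelizzari
\cite[Section 4.1]{HP26} obtain determinacy for augmented paths from the mixed
moments $\E[X_{t_1}\cdots X_{t_n}]$. Linear functions of the signature are
dense in $L^p$ when the radius is infinite \cite[Theorem 2.4]{CFLLOT26}, or
when a suitable weight is integrable \cite{CP26}. Some assumption is needed,
as straight lines with lognormal slopes show, and this is the reason for the
normalized signature of \cite{CO22}.

These results do not cover geometric Brownian motion,
$dX_t=X_t(\mu\,dt+\sigma\,dW_t)$, whose expected signature has radius of
convergence zero. Filipovi\'c and Larsson \cite[Section 4]{FL16} asked whether a
different process can have the same mixed moments at all finite sets of times,
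and we know of no previous answer. The lognormal law is not determined by its
moments \cite{Heyde63}, but this does not settle the matter. The classical
perturbation of Stieltjes preserves the moments on a fixed time grid, and
depends on that grid. A continuum of times can carry more information: if $Z$
is standard normal, the variables $\exp(\sigma\sqrt t\,Z)$, $0<t\le T$, are
all lognormal, yet they span a dense subspace of the $L^p$ functions of $Z$,
by uniqueness of Laplace transforms.

We show that such a process exists, and that the failure is as complete as it
can be for bounded targets. Under geometric Brownian motion in any dimension,
the only bounded functions in the $L^1$ closure of the linear signature
functionals are the constants. For every event of probability strictly between
zero and one, there is an equivalent law with the same mixed moments and the
same expected signature which gives that event another probability
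(Theorem~\ref{thm:bs}). Approximation and identification also fail for a wider
class of equations with a scaling symmetry (Corollary~\ref{cor:general}). We
then find the exact regression error for the targets $X_T^a$
(Theorem~\ref{thm:exact}). Finally, an arbitrarily small increase in the local
volatility restores both properties (Proposition~\ref{prop:local}), so the
growth of the moments alone cannot explain the failure.

The main step is to multiply the path by $1+st^m$. Polynomial features of the
path are then polynomials in $s$, while the Girsanov cost of the change grows
only as $s^{1/m}$. This brings in a classical phenomenon of weighted
approximation in one variable: when the weight decays slowly, limits of
polynomials are entire functions \cite[Chapter VI]{Koosis88}.

\section{Results}

Throughout, $T>0$ is fixed, $W$ is a standard Brownian motion of any finite
dimension, and $X$ solves
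\begin{equation}
dX_t=b(X_t)\,dt+v(X_t)\,dW_t,\qquad X_0=x_0\in\R^d,\label{eq:sde}
\end{equation}
where $b$ and $v$ are locally Lipschitz and of linear growth. In particular,
$\sup_{t\le T}|X_t|$ has all moments. We write $P$ for the law of $X$ on
$C([0,T];\R^d)$, and $p$ always ranges over $[1,\infty)$. Put $X^0_t=t$. The
signature coordinates are indexed by words $w$ in the letters $0,\dots,d$, and
are the Stratonovich integrals
\[
S^{\emptyset}_t=1,\qquad S^{wi}_t=\int_0^tS^w_r\circ dX^i_r .
\]
Let $\cS_n$ be the span of those $S^w_T$ for which $w$ has at most $n$ nonzero
letters. Let $\cS_\infty=\bigcup_n\cS_n$, and let $\cC$ be the closure of
$\cS_\infty$ in $L^1(P)$. It contains the closure in every $L^p(P)$.

A \emph{polynomial functional} is a polynomial in finitely many values
$x^i_t$ of the path. Let $\cA_n$ be the closure of the polynomial functionals
of degree at most $n$, under simultaneous convergence in all $L^p(P)$.
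H\"older's inequality gives $\cA_k\cA_n\subset\cA_{k+n}$. Our first proposition
is a routine translation between signatures and polynomials; see \cite{HP26}
for the same connection at the level of expectations.

\begin{prop}[Signatures and polynomials]\label{prop:poly}
For each $n$, $\cS_n$ is a dense subspace of $\cA_n$. In particular, $\cC$ is
the closure of the polynomial functionals in $L^1(P)$.
\end{prop}

\begin{proof}
Call a continuous adapted process $H$ an \emph{$\cA_n$-process} if
$H_t\in\cA_n$ for all $t$, and $t\mapsto H_t$ is continuous in every $L^p$. By
the Burkholder--Davis--Gundy and H\"older inequalities, the left Riemann sums
for $\int H\,dt$ and $\int H\,dX^i$ converge in every $L^p$. The first integral
is therefore an $\cA_n$-process, and the second is an $\cA_{n+1}$-process. For
$i,j\ge1$, it follows that
\[
[X^i,X^j]=X^iX^j-x_0^ix_0^j-\int X^i\,dX^j-\int X^j\,dX^i
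\]
is an $\cA_2$-process. The supremum of its time derivative has all moments, so
Riemann sums show that $\int H\,d[X^i,X^j]$ is an $\cA_{n+2}$-process. Now
\[
S^{wij}=\int S^{wi}\,dX^j+\frac12\int S^w\,d[X^i,X^j],
\]
where the last term vanishes if $i=0$ or $j=0$. Induction on the length of the
word gives $\cS_n\subset\cA_n$.

Conversely, $\int_0^Tq(r)\,dX^i_r\in\cS_1$ for every polynomial $q$. As $q$
tends to $\mathbb{I}_{[0,t]}$ in $L^2[0,T]$, this integral tends to
$X^i_t-x^i_0$ in every $L^p$. The shuffle identity gives
$\cS_k\cS_n\subset\cS_{k+n}$, so every monomial of degree at most $n$ lies in
the closure of $\cS_n$.
\end{proof}

We next recall that a polynomial can be recovered from its values at the
fourth powers, with exponentially small weights. This is Lagrange
interpolation at the zeros of an entire function, as used in Bernstein's
approximation problem \cite{dB59,Koosis88}. We include the proof, since the
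constants matter.

\begin{prop}[Interpolation at fourth powers]\label{prop:interp}
There are entire functions $\ell_1,\ell_2,\dots$ such that, for every
polynomial $q$ and every $s\in\mathbb{C}$,
\begin{equation}
q(s)=\sum_{j\ge1}\ell_j(s)\,q(j^4),\qquad
|\ell_j(s)|\le\frac{4\pi j}{\sinh\pi j}\exp\big(\pi\sqrt2\,|s|^{1/4}\big).
\label{eq:interp}
\end{equation}
\end{prop}

\begin{proof}
Let $\omega(s)=\prod_{j\ge1}(1-s/j^4)$, so that
\[
\omega(\zeta^4)=\frac{\sin\pi\zeta\,\sinh\pi\zeta}{\pi^2\zeta^2},\qquad
j^4\omega'(j^4)=(-1)^j\,\frac{\sinh\pi j}{4\pi j}.
\]
On the circles $|\zeta|=n+\frac12$ we have
$|\sin\pi\zeta|\ge ce^{\pi|\operatorname{Im}\zeta|}$ and
$|\sinh\pi\zeta|\ge ce^{\pi|\operatorname{Re}\zeta|}$, for an absolute constant
$c>0$. Hence $|\omega(u)|\ge c'e^{\pi n}/n^2$ when $|u|=(n+\frac12)^4$, and the
integral of $q(u)/((u-s)\omega(u))$ around this circle tends to zero as
$n\to\infty$. When $\omega(s)\neq0$, the residue theorem gives the expansion,
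with
\[
\ell_j(s)=\frac{\omega(s)}{(s-j^4)\,\omega'(j^4)}.
\]
At the zeros of $\omega$ the expansion is immediate. For the bound, use
$|\omega(s)/(s-j^4)|\le j^{-4}\omega(-|s|)$ and
$\log\omega(-r)\le\int_0^\infty\log(1+r/u^4)\,du=\pi\sqrt2\,r^{1/4}$.
\end{proof}

We now describe the models to which the argument applies. Let $\Pi$ be the
projection of $\R^d$ onto a set $J$ of coordinates, and let
$\Lambda_\lambda=I+(\lambda-1)\Pi$ multiply those coordinates by $\lambda$. We
call \eqref{eq:sde} \emph{scalable in $J$} if there is a bounded measurable
vector-valued function $\eta$ such that, for all $x$ and all $\lambda>0$,
\[
b(\Lambda_\lambda x)=\Lambda_\lambda b(x),\qquad
v(\Lambda_\lambda x)=\Lambda_\lambda v(x),\qquad v(x)\eta(x)=\Pi x .
\]
There are three main examples.
\begin{enumerate}
\item \emph{Geometric Brownian motion}, or the Black--Scholes model, has
$b(x)=\operatorname{diag}(x)\mu$ and $v(x)=\operatorname{diag}(x)M$, with $M$
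invertible and $x_0\in(0,\infty)^d$. It is scalable in each $J=\{i\}$, with
$\eta=M^{-1}e_i$.
\item A \emph{stochastic volatility model} has
$dX^1=X^1f(X^2)(\sqrt{1-\rho^2}\,dW^1+\rho\,dW^2)$, where $X^2$ solves its own
equation driven by $W^2$. It is scalable in $J=\{1\}$ if $|\rho|<1$, and $f$ is
Lipschitz and lies between two positive constants.
\item A \emph{neural SDE} in which $b$ and $v$ are ReLU networks without bias
terms is scalable in $J=\{1,\dots,d\}$, provided that $v(x)$ has rank $d$ for
$x\ne0$. Here $\eta(x)=v(x)^\top(v(x)v(x)^\top)^{-1}x$ is continuous on the unit
sphere and constant along rays, and we set $\eta(0)=0$.
\end{enumerate}
For an integer $m\ge8$ and $s\ge0$, define a map on paths by
\[
(R_sx)_t=\Lambda_{1+st^m}\,x_t .
\]

\begin{prop}[Cost of rescaling]\label{prop:cost}
Suppose \eqref{eq:sde} is scalable in $J$. There is a constant $K$, depending
only on $m$ and $\sup|\eta|$, such that for all $s\ge0$ and all Borel sets $A$
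of paths,
\begin{equation}
P(R_s^{-1}A)\le\exp(Ks^{1/m})\,P(A)^{1/2}.\label{eq:cost}
\end{equation}
\end{prop}

\begin{proof}
Put $g(t)=mst^{m-1}/(1+st^m)$. By the product rule and scalability, $Y=R_sX$
solves
\[
dY_t=\big(b(Y_t)+g(t)\Pi Y_t\big)\,dt+v(Y_t)\,dW_t,\qquad Y_0=x_0,
\]
and this equation has uniqueness in law. Let $L$ be the value at time $T$ of
the stochastic exponential of $\int g\,\eta(X)\cdot dW$, whose integrand is
bounded. By Girsanov's theorem, $X$ solves the same equation under the measure
with density $L$. Thus $P(R_s^{-1}A)=\E[L\,\mathbb{I}_A(X)]$. Moreover
$\E L^2\le\exp(\sup|\eta|^2\int_0^Tg^2)$, and substituting $t=s^{-1/m}u$ gives
\[
\int_0^Tg(t)^2\,dt\le s^{1/m}\int_0^\infty\frac{m^2u^{2m-2}}{(1+u^m)^2}\,du .
\]
The last integral is finite, and the Cauchy--Schwarz inequality completes the
proof.
\end{proof}

By \eqref{eq:cost}, the preimage under $R_s$ of a $P$-null set is $P$-null, so
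$F\circ R_s$ is well defined for $F\in L^1(P)$. The three propositions together
constrain everything that signatures can approximate.

\begin{thm}[Approximable functionals are entire along rescalings]\label{thm:entire}
Suppose \eqref{eq:sde} is scalable in $J$, fix $m\ge8$, and let $F\in\cC$. There
is a jointly measurable function $\Phi(x,s)$, entire in $s$ and of order at
most $1/4$, such that for each $s\ge0$,
\[
F(R_sx)=\Phi(x,s)\quad\text{for $P$-almost every }x .
\]
If $F$ is also bounded, then $F\circ R_s=F$ almost surely, for each $s\ge0$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:poly}, there are polynomial functionals $F_n$ with
$\|F_n-F\|_1\le2^{-n}$. Then $G=|F|+\sum_n|F_n-F|$ is integrable,
$|F_n|\le G$, and $F_n\to F$ wherever $G$ is finite. From \eqref{eq:cost} and
Markov's inequality,
\[
P\big(G\circ R_{j^4}>e^{2j}\big)\le\|G\|_1^{1/2}\exp\big(K\sqrt j-j\big).
\]
This is summable over $j\ge1$, and each $G\circ R_{j^4}$ is almost surely
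finite. By the Borel--Cantelli lemma, for almost every $x$ there is
$C(x)<\infty$ such that
\begin{equation}
G(R_{j^4}x)\le C(x)\,e^{2j}\qquad\text{for all }j\ge1.\label{eq:dom}
\end{equation}
For these $x$ define
\[
\Phi(x,s)=\sum_{j\ge1}\ell_j(s)\,F(R_{j^4}x),
\]
and put $\Phi=0$ elsewhere. Since $2<\pi$, the bounds \eqref{eq:interp} and
\eqref{eq:dom} show that the series converges locally uniformly in $s$, and
that $|\Phi(x,s)|\le C'(x)\exp(\pi\sqrt2\,|s|^{1/4})$.

For every path $x$, the function $s\mapsto F_n(R_sx)$ is a polynomial. Hence
\[
F_n(R_sx)=\sum_{j\ge1}\ell_j(s)\,F_n(R_{j^4}x).
\]
Fix $s\ge0$ and let $n\to\infty$. For almost every $x$, the right side tends to
$\Phi(x,s)$ by \eqref{eq:dom} and dominated convergence. The left side tends to
$F(R_sx)$, because $G(R_sx)<\infty$ almost surely. This proves the first claim.

If $F$ is bounded, then for almost every $x$ we have
$|\Phi(x,s)|\le\|F\|_\infty$ at all rational $s\ge0$, and hence on $[0,\infty)$.
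An entire function of order less than $1/2$ that is bounded on a ray is
constant.\footnote{Apply the Phragm\'en--Lindel\"of principle in the plane slit
along the ray, and then Liouville's theorem.} Thus
$F(R_sx)=\Phi(x,s)=\Phi(x,0)=F(x)$ almost surely.
\end{proof}

Call a law $P'$ an \emph{$\varepsilon$-twin} of $P$, where $0<\varepsilon<1$, if
it has a density satisfying $|dP'/dP-1|\le\varepsilon$, and has the same mixed
moments and the same expected signature as $P$.\footnote{Since $P'$ is
equivalent to $P$, the path remains a semimartingale under $P'$, and its
stochastic integrals are the same random variables.}

\begin{cor}[Failure of approximation and identification]\label{cor:general}
Let $0<\varepsilon<1$. For every $F\in L^1(P)\setminus\cC$, there is an
$\varepsilon$-twin $P'$ with $\int F\,dP'\ne\int F\,dP$. If \eqref{eq:sde} is
scalable in $J$ and $\Pi x_0\ne0$, then some bounded continuous $F$ lies outside
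$\cC$. In that case $\cS_\infty$ is not dense in any $L^p(P)$, and the expected
signature does not determine $P$.
\end{cor}

\begin{proof}
The Hahn--Banach theorem gives $h$ with $\|h\|_\infty=1$ which annihilates
$\cC$ and has $\int hF\,dP\ne0$. The space $\cC$ contains the constants, the
polynomial functionals, and the signature coordinates. Hence
$P'=(1+\varepsilon h)P$ is the required twin.

For the second claim, continuity of the paths gives $t>0$ such that
$\Pi X_t\ne0$ with positive probability. On that event,
$F(x)=\exp(-|\Pi x_t|)$ satisfies $F(R_1x)<F(x)$. So $F\notin\cC$ by
Theorem~\ref{thm:entire}.
\end{proof}

For geometric Brownian motion there are enough rescalings to exclude every
nonconstant bounded functional.

\begin{thm}[Geometric Brownian motion]\label{thm:bs}
Let $X$ be a geometric Brownian motion in dimension $d$.
\begin{enumerate}
\item Every bounded $F\in\cC$ is almost surely constant.
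\item For every Borel set $A$ with $0<P(A)<1$, and every $\varepsilon\in(0,1)$,
there is an $\varepsilon$-twin $P'$ with $P'(A)\ne P(A)$.
\item If $d=1$, $0<t\le T$ and $\varphi(X_t)\in\cC$, then $\varphi$ agrees
almost everywhere on $(0,\infty)$ with an entire function.
\end{enumerate}
\end{thm}

\begin{proof}
We have $X^i_t=x^i_0\exp(c_it+B^i_t)$, where $B=MW$ and the $c_i$ are
constants. Write $F=f(B)$. Let $\mathcal{H}$ be the Cameron--Martin space of
paths $h$ with $h(0)=0$ and $h'\in L^2([0,T];\R^d)$, and let
\[
\Gamma=\{h\in\mathcal{H}:f(B+h)=f(B)\text{ almost surely}\}.
\]
Shifts by elements of $\mathcal{H}$ preserve null sets, so $\Gamma$ is an
additive group. By Theorem~\ref{thm:entire} with $J=\{i\}$, it contains
$t\mapsto\log(1+st^m)e_i$ for all $s\ge0$, $m\ge8$ and $i\le d$. For $r\ge0$,
\[
n\log(1+rt^m/n)\,e_i\longrightarrow rt^me_i\quad\text{in }\mathcal{H}
\text{ as }n\to\infty .
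\]
The closure of $\Gamma$ therefore contains the real span of the paths $t^me_i$.
The monomials $t^{m-1}$, $m\ge8$, span a dense subspace of $L^2[0,T]$, so
$\Gamma$ is dense in $\mathcal{H}$.

Let $L_h$ be the Cameron--Martin density of the law of $B+h$. For
$h\in\Gamma$ we have $\E[f(B)L_h]=\E f(B+h)=\E f(B)$. The map $h\mapsto L_h$ is
continuous into $L^2$, so $f(B)-\E f(B)$ is orthogonal to $L_h$ for all
$h\in\mathcal{H}$. These exponentials span a dense subspace of $L^2$, which
proves the first statement. The second follows from
Corollary~\ref{cor:general} with $F=\mathbb{I}_A$.

For the third, apply Theorem~\ref{thm:entire} and Fubini's theorem. For almost
every $x$, we have $\varphi((1+st^m)x_t)=\Phi(x,s)$ for almost every $s\ge0$.
Thus $\varphi$ agrees almost everywhere on $[x_t,\infty)$ with an entire
function. By the identity theorem this function does not depend on $x$, and
$x_t$ may be taken arbitrarily close to zero.
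\end{proof}

In particular, signature regression on the price cannot approximate a call, a
put, a digital option, or the log price to arbitrary accuracy. The theorem also
answers the question of \cite{FL16} on the whole half-line. Use the same
density $1+\varepsilon h$, which depends only on the path up to time $T$. Given
that path, the conditional expectation of any monomial in $(X_t)_{t\ge0}$ is a
constant multiple of a monomial in $(X_t)_{t\le T}$, so its mean is unchanged.

We next measure the approximation error. The proof iterates the martingale
representation, as in the usual derivation of the Wiener--It\^o expansion, but
changes the measure at each step.

\begin{thm}[Exact regression error]\label{thm:exact}
Let $d=1$ and $dX_t=X_t(\mu\,dt+\sigma\,dW_t)$, with $\sigma,x_0>0$. Let
$\xi_0,\xi_1,\dots$ be independent exponential variables of mean one. For every
$a\in\R$ and every $N\in\{0,1,\dots,\infty\}$,
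\begin{equation}
\inf_{F\in\cS_N}\frac{\E(X_T^a-F)^2}{\E X_T^{2a}}
=\Pr\left(\sum_{k=0}^N\frac{\xi_k}{(a-k)^2}\le\sigma^2T\right),\label{eq:exact}
\end{equation}
where $\xi_k/0=\infty$. For $N=\infty$, this is positive exactly when $a$ is not
a nonnegative integer. For $N=\infty$ and $a=-1$, it equals
$\sum_{k\in\mathbb{Z}}(-1)^ke^{-k^2\sigma^2T}$.
\end{thm}

\begin{proof}
For a step function $g$ on $[0,T]$ and an integer $k\ge0$, put
\begin{align*}
Z^g_t&=\exp\Big(\sigma\int_0^tg\,dW-\frac{\sigma^2}2\int_0^tg^2\,dr\Big),&
Y^k_t&=\exp(k\sigma W_t-k^2\sigma^2t),\\
\alpha^g_k(t)&=\exp\Big(\sigma^2\int_0^t\big(kg-\tfrac12k^2\big)\,dr\Big),&
W^k_t&=W_t-2k\sigma t .
\end{align*}
The process $(Y^k)^2$ is the density process of a measure $Q_k$ under which
$W^k$ is a Brownian motion. Comparing exponents shows that
$Z^g/(Y^k\alpha^g_k)$ is the stochastic exponential of $\sigma\int(g-k)\,dW^k$.
Therefore
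\begin{equation}
Z^g=Y^k\alpha^g_k+I^g_kZ^g,\qquad
(I^g_kH)_t:=\sigma Y^k_t\alpha^g_k(t)
\int_0^t\frac{(g(r)-k)H_r}{Y^k_r\,\alpha^g_k(r)}\,dW^k_r .\label{eq:rep}
\end{equation}
All processes below are adapted and continuous in every $L^p$. The martingale
property under $Q_k$ gives $\E[Y^k_t(I^g_kH)_t]=0$, and the It\^o isometry under
$Q_k$ gives
\begin{equation}
\E\big[(I^g_kH)_t(I^f_kH')_t\big]=\sigma^2\!\int_0^t(g(r)-k)(f(r)-k)
\frac{\alpha^g_k(t)\alpha^f_k(t)}{\alpha^g_k(r)\alpha^f_k(r)}\,
\E[H_rH'_r]\,dr.\label{eq:iso}
\end{equation}
The target $X_T^a$ is a constant multiple of $Z^a_T$, where $a$ denotes the
constant function. Let $N$ be finite, and define
\[
U^{N+1}=0,\qquad U^k=Y^k\alpha^a_k+I^a_kU^{k+1}\quad(0\le k\le N),\qquad
D^k=Z^a-U^k .
\]
By \eqref{eq:rep}, $D^k=I^a_kD^{k+1}$ for $k\le N$. We show that $U^0_T$ is the
orthogonal projection of $Z^a_T$ onto the $L^2$ closure of $\cS_N$.

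First, $U^k/Y^k$ is an $\cA_{N-k}$-process, in the sense of the proof of
Proposition~\ref{prop:poly}. For $k=N$ it is deterministic. The step from
$k+1$ to $k$ holds because $Y^{k+1}_r/Y^k_r$ is a smooth deterministic multiple
of $X_r$, and
\[
\sigma X_r\,dW^k_r=dX_r-(\mu+2k\sigma^2)X_r\,dr .
\]
Since $Y^0=1$, we obtain $U^0_T\in\cA_N$.

Second, a monomial $X_{t_1}\cdots X_{t_n}$ with $n\le N$ is a constant multiple
of $Z^f_T$, where $f=\sum_i\mathbb{I}_{[0,t_i]}$ is nonincreasing and takes
values in $\{0,\dots,N\}$. We claim that, for $0\le k\le N$,
\[
\E[D^k_tZ^f_t]=0\qquad\text{whenever }f(t)\ge k .
\]
We use downward induction on $k$. By \eqref{eq:rep} and \eqref{eq:iso}, this
expectation is an integral over $r\le t$ of a multiple of
$(f(r)-k)\,\E[D^{k+1}_rZ^f_r]$. At each such $r$ we have $f(r)\ge k$. If
$f(r)=k$, the first factor vanishes. Otherwise $k+1\le f(r)\le N$, and the
second factor vanishes by the induction hypothesis. This proves the claim.
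Taking $k=0$ and $t=T$ shows that $D^0_T$ is orthogonal to $\cA_N$. By
Proposition~\ref{prop:poly}, $U^0_T$ is the required projection.

It remains to compute the residual. Put $\lambda_k=\sigma^2(a-k)^2$ and
$\rho_k(t)=\E(D^k_t)^2/\E(Z^a_t)^2$. Since
$\alpha^a_k(t)^2/\E(Z^a_t)^2=e^{-\lambda_kt}$, equation \eqref{eq:iso} gives
\[
\rho_k(t)=\int_0^t\lambda_ke^{-\lambda_k(t-r)}\rho_{k+1}(r)\,dr,\qquad
\rho_{N+1}=1 .
\]
Hence $\rho_0(T)=\Pr(\sum_{k\le N}\xi_k/\lambda_k\le T)$, which is
\eqref{eq:exact}. The case $N=\infty$ follows by taking decreasing limits on
both sides.

If $a$ is a nonnegative integer, the infinite sum has an infinite term.
Otherwise the means of its tails tend to zero, so some tail is at most
$\sigma^2T/2$ with positive probability. The same is true, independently, of
the sum of the finitely many remaining terms. Finally, let $a=-1$ and $n=N+1$.
The formula for a sum of exponential variables with distinct rates gives
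\[
\Pr\Big(\sum_{k=1}^n\frac{\xi_{k-1}}{k^2}\le\tau\Big)
=1+2\sum_{k=1}^n(-1)^k\frac{(n!)^2}{(n-k)!\,(n+k)!}\,e^{-k^2\tau}.
\]
The factorial ratios are at most one and tend to one. Dominated convergence
yields the stated series, which is a classical distribution function
\cite{BPY01}.
\end{proof}

For $N=\infty$, the right side of \eqref{eq:exact} is the probability that a
birth process with rates $\sigma^2(a-k)^2$ explodes by time $T$. When
$\sigma^2T=1$, every linear function of the signature has mean squared error
above $0.3\,\E X_T^{-2}$ in predicting $1/X_T$. By Poisson summation, this
relative error is asymptotic to $2\sqrt{\pi/\tau}\,e^{-\pi^2/(4\tau)}$ as
$\tau=\sigma^2T\to0$. It is thus negligible in practice at low total variance,
although never zero.

Our last result shows that the failure depends on the exact form of the
volatility. The model below has local volatility uniformly close to $\sigma$
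when $\delta$ is small. By It\^o's formula, its moments $\E X_t^n$ are at least
those of the driftless geometric Brownian motion with volatility $\sigma$.

\begin{prop}[A nearby model is determined]\label{prop:local}
Let $\sigma,\delta,x_0>0$, and let
\[
dX_t=X_t\Big(\sigma^2+\frac{\delta}{1+X_t^2}\Big)^{1/2}dW_t .
\]
Then $\cS_\infty$ is dense in every $L^p(P)$, and no other law on
$C([0,T];\R)$ has the same mixed moments as $P$.
\end{prop}

\begin{proof}
The process $X$ is positive, so the bounded process $V=X^2/(1+X^2)$ generates
the same $\sigma$-field. The proof of Proposition~\ref{prop:poly} shows that
\[
\delta\int_0^tV_r\,dr=[X,X]_t-\sigma^2\int_0^tX_r^2\,dr\in\cA_2 .
\]
Difference quotients give $V_t\in\cA_2$. Polynomials in finitely many $V_t$
therefore lie in the $L^p$ closure of $\cS_\infty$. They are dense in $L^p(P)$,
by the Weierstrass theorem and martingale convergence.

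Suppose $P'$ has the same mixed moments as $P$. A sequence of polynomial
functionals tending to $V_t$ in every $L^p(P)$ is then Cauchy in $L^p(P')$ for
every even integer $p$. Call its limit $V'_t$. The mixed moments of $(X,V')$
under $P'$ equal those of $(X,V)$ under $P$. Since $V$ is bounded, $V'$ and $V$
have the same finite-dimensional laws. For each $t$, choose polynomials $q_n$
with $q_n(V_t)\to X_t$ in $L^2(P)$. Equality of moments gives
$q_n(V'_t)\to X_t$ in $L^2(P')$. Thus $X$ has the same finite-dimensional laws
under $P'$ and $P$.
\end{proof}

We close with two comments. First, the negative results concern the
unnormalized signature of the price itself. The normalized signature remains
characteristic \cite{CO22}, and the results of \cite{CL16,CFLLOT26} apply to
the signature of the logarithm of a geometric Brownian motion.
Theorem~\ref{thm:bs} shows that such preprocessing cannot simply be omitted.
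Second, the same defect affects tests of independence. Let $X$ be a geometric
Brownian motion, take $h$ from the proof of Corollary~\ref{cor:general}, and
draw a label $Y\in\{-1,1\}$ with $\E[Y\mid X]=h(X)$. The label depends on the
path, but every function of it is uncorrelated with every signature
coordinate. The Hilbert--Schmidt Independence Criterion \cite{GBSS05} of $X$
and $Y$, computed with the truncated signature as the feature map for $X$, is
then zero at every truncation level.

\begin{thebibliography}{99}

\bibitem{BPY01}
P.~Biane, J.~Pitman, and M.~Yor.
Probability laws related to the Jacobi theta and Riemann zeta functions, and
Brownian excursions.
\emph{Bulletin of the American Mathematical Society}, 38:435--465, 2001.

\bibitem{CP26}
M.~Ceylan and D.~J. Pr\"omel.
Global universality via discrete-time signatures.
arXiv:2603.09773, 2026.

\bibitem{CFLLOT26}
I.~Chevyrev, E.~Ferrucci, D.~Lee, T.~Lyons, H.~Oberhauser, and N.~Tapia.
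Orthogonal polynomials on path-space.
arXiv:2602.18808, 2026.

\bibitem{CL16}
I.~Chevyrev and T.~Lyons.
Characteristic functions of measures on geometric rough paths.
\emph{Annals of Probability}, 44(6):4049--4082, 2016.

\bibitem{CO22}
I.~Chevyrev and H.~Oberhauser.
Signature moments to characterize laws of stochastic processes.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{dB59}
L.~de~Branges.
The Bernstein problem.
\emph{Proceedings of the American Mathematical Society}, 10:825--832, 1959.

\bibitem{FL16}
D.~Filipovi\'c and M.~Larsson.
Polynomial diffusions and applications in finance.
\emph{Finance and Stochastics}, 20(4):931--972, 2016.

\bibitem{GBSS05}
A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf.
Measuring statistical dependence with Hilbert-Schmidt norms.
In \emph{Algorithmic Learning Theory}, pages 63--77, 2005.

\bibitem{HP26}
P.~P. Hager and L.~Pelizzari.
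Expected signatures via partial integration, coordinate change and
symmetrization.
arXiv:2607.29534, 2026.

\bibitem{Heyde63}
C.~C. Heyde.
On a property of the lognormal distribution.
\emph{Journal of the Royal Statistical Society, Series B}, 25:392--393, 1963.

\bibitem{KO19}
F.~J. Kir\'aly and H.~Oberhauser.
Kernels for sequentially ordered data.
\emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{Koosis88}
P.~Koosis.
\emph{The Logarithmic Integral I}.
Cambridge University Press, 1988.

\bibitem{LLN13}
D.~Levin, T.~Lyons, and H.~Ni.
Learning from the past, predicting the statistics for the future, learning an
evolving system.
arXiv:1309.0260, 2013.

\bibitem{LNP20}
T.~Lyons, S.~Nejad, and I.~Perez~Arribas.
Non-parametric pricing and hedging of exotic derivatives.
\emph{Applied Mathematical Finance}, 27(6):457--494, 2020.

\bibitem{Zhao26}
G.~Zhao.
Stochastic operator algebras: intrinsic cumulant geometry.
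arXiv:2606.29292, 2026.

\end{thebibliography}
\end{document}
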